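# Mehrotra's Predictor-Corrector Algorithm Has Attracting Cycles on Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Mehrotra's predictor-corrector algorithm is a standard method for convex quadratic optimization and monotone linear complementarity problems. We prove that, without safeguards, it can fail on an open set of such problems, even with feasible iterates and a common primal and dual step size. For every step fraction $\tau\in(0,1)$ we construct a problem of large dimension, with a symmetric matrix arbitrarily close to the identity, on which the algorithm has an asymptotically stable periodic orbit with a constant positive duality gap. The orbit lies in the neighborhood $\mathcal N_\infty^-(\gamma)$ for any prescribed $\gamma<4/5$. If $\tau>5/8$, all steps on the orbit are full steps, and the orbit attracts points of the central path. The cut strategy of Salahi and Terlaky also cycles when it is applied to these problems with its corrector unchanged.

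**Keywords** linear complementarity problems; convex quadratic optimization; Mehrotra's predictor-corrector algorithm; limit cycle; interior point method.

**MR(2010) Subject Classification** 90C20; 90C33; 90C51

## 1. Introduction

Mehrotra's algorithm [1] was designed for linear optimization (LO). With the same formulas it is the textbook interior point method for convex quadratic optimization [2, Algorithm 16.4] and the basis of codes such as OOQP [3]. Its polynomial variants all modify it. Zhang and Zhang [4] changed the use of the second-order term, Salahi, Peng and Terlaky [5] safeguarded the centering parameter, and Salahi and Terlaky [6] cut the predictor step size $\alpha_a$ when it is too large. Li, Zhang and Zhou [7] carried the cut strategy over to $P_*(\kappa)$ linear complementarity problems (LCPs). For their proof they had to multiply the second-order term by $\alpha_a^2$, which is not needed in [6]. Further safeguarded variants for LCPs and quadratic programs are given in [8, 9].

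The change made in [7] raises a question. Does Mehrotra's corrector really break down when one passes from LO to LCPs, or does only the analysis break down? The negative results known to us do not settle this. The example in [5] is a linear program on which the steps are very short. Cartis [10] proved nonconvergence on linear programs for a related method with a different corrector. Nocedal, Wächter and Waltz [11] observed numerically that the corrector can be harmful, and [2, Chapter 14] mentions divergence in LO without giving an example. For the affine scaling method, a counterexample is due to Mascarenhas [12].

In this paper we show that the algorithm itself breaks down, already for $\kappa=0$ and for Hessians arbitrarily close to the identity. For every fraction to the boundary $\tau\in(0,1)$ there is a strictly convex quadratic program on which it has an attracting cycle (Theorem 3.6). The failure therefore survives small changes of the data and of the starting point. For $\tau>5/8$, which includes the values used in practice, it occurs from a starting point on the central path. The safeguards of [6] are never activated on the cycle (Corollary 3.7). The examples have very large dimension, and we make no claim about LO or about particular starting point heuristics.

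Throughout the paper, $\|\cdot\|$ is the Euclidean or spectral norm and $e$ is the vector of ones. Products, quotients and powers of vectors are componentwise. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and we put
$$g=x^{\rm T}s,\qquad \mu_g=g/n,\qquad \mathcal F^0=\{(x,s)>0: s=Mx+q\}.$$

## 2. Preliminaries

We consider the LCP
$$s=Mx+q,\qquad x^{\rm T}s=0,\qquad x\ge0,\ s\ge0,\tag{1}$$
with a positive definite matrix $M$. Such a matrix is a $P_*(0)$ matrix in the sense of [13], and (1) has a unique solution. If $M$ is symmetric, (1) is the optimality system of
$$\min\{\tfrac12x^{\rm T}Mx+q^{\rm T}x:\ x\ge0\}.$$
The central path consists of the points of $\mathcal F^0$ with $xs=\mu_ge$. Its wide neighborhood is
$$\mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F^0: xs\ge\gamma\mu_ge\}.$$

Mehrotra's predictor direction solves
$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-xs.\tag{2}$$
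Let $\alpha_a\le1$ be the largest step size along it that keeps $(x,s)$ nonnegative, and let $g_a$ be the gap after that step. The target is
$$\mu=\sigma\mu_g,\qquad \sigma=(g_a/g)^3,\tag{3}$$
and the corrector direction solves
$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=\mu e-xs-\Delta x^a\Delta s^a.\tag{4}$$

**Remark 2.1** In [7] the last term of (4) carries the factor $\alpha_a^2$. By [7, Lemma 3.1], the damped term then satisfies $-\alpha_a^2\Delta x_i^a\Delta s_i^a\le x_is_i$. The undamped term obeys no such bound, and our construction exploits this.

We use Minty's coordinates [14]:
$$m=\tfrac12(x+s),\qquad d=\tfrac12(s-x),\qquad f=d/m.$$
On $\mathcal F^0$ we have $\|f\|_\infty<1$ and $xs=m^2-d^2$. For $\|T\|<1$ and $c\in R^n$, *problem $(T,c)$* means (1) with
$$M=(I-T)^{-1}(I+T),\qquad q=2(I-T)^{-1}c.$$
Its feasibility equation is $d=Tm+c$. The matrix $M$ is positive definite, it is symmetric if $T$ is, and $\|M-I\|\le2\|T\|/(1-\|T\|)$.

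## 3. Algorithm and cycling analysis

We study the following algorithm. For symmetric $M$ it is the feasible case of [2, Algorithm 16.4], with a constant step fraction.

**Algorithm 1**

> **Input:** a step fraction $\tau\in(0,1)$ and a point $(x,s)\in\mathcal F^0$.
> **repeat**
> (Predictor step) Solve (2), and compute $\alpha_a$ and $g_a$.
> (Corrector step) Solve (4) with $\mu$ given by (3).
> Take the largest $\alpha_c\le1$ with $(x,s)+\alpha_c(\Delta x,\Delta s)\ge(1-\tau)(x,s)$.
> Set $(x,s)=(x,s)+\alpha_c(\Delta x,\Delta s)$.
> **until** $x^{\rm T}s$ is below the required tolerance.

**Lemma 3.1** *Consider a point of $\mathcal F^0$ for problem $(T,c)$, and let $r$ be the unique solution of*
$$r=\tfrac12c+T(fr).\tag{5}$$
*Then*
$$\alpha_a=\min\{1,(\tfrac12+\|r/m\|_\infty)^{-1}\},\qquad g_a=(1-\tfrac12\alpha_a)^2g-\alpha_a^2\sum_i(1-f_i^2)r_i^2.\tag{6}$$
*The point reached by a corrector step of size $\alpha$ is the unique solution of*
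$$m^+=m+f(d^+-d)+\frac{\alpha}{2m}\Big[\mu e+(e-f^2)\big(r^2-\tfrac54m^2\big)\Big],\qquad d^+=Tm^++c.\tag{7}$$

**Proof** Uniqueness follows from $\|T\|<1$ and $\|f\|_\infty<1$. We have $s\Delta x+x\Delta s=2(m\Delta m-d\Delta d)$. Hence $\Delta m^a=-m/2+fr$ and $\Delta d^a=-d/2+r$ solve (2). Equivalently,
$$\Delta x^a=-x(e/2+r/m),\qquad \Delta s^a=-s(e/2-r/m).$$
This gives (6), and substitution into (4) gives (7). □

The iteration map is built from smooth maps by taking maxima and minima. It is therefore locally Lipschitz and directionally differentiable, and its directional derivative approximates it up to a remainder $o(\|\delta m\|)$. Along an orbit, this derivative is obtained by differentiating (5) and (7), using
$$\delta d=T\delta m,\qquad \delta r=T\delta(fr),\qquad \delta d^+=T\delta m^+\tag{8}$$
and the directional derivatives $\delta\alpha,\delta\mu$ of $\alpha_c,\mu$. We call the resulting recursion the *direct variational equation*. The *transposed variational equation* has the same coefficients, but has $T^{\rm T}$ in place of $T$ in (8), and $\delta\alpha=\delta\mu=0$.

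The next lemma allows us to work with a nonsymmetric $T$.

**Lemma 3.2** *Let*
$$\hat T=\frac12\begin{pmatrix}T+T^{\rm T}&T-T^{\rm T}\\T^{\rm T}-T&-T-T^{\rm T}\end{pmatrix},\qquad \hat c=\begin{pmatrix}c\\-c\end{pmatrix}.$$
*Then $\hat T$ is symmetric and $\|\hat T\|=\|T\|$. If $m(t)$ is an orbit of Algorithm 1 for $(T,c)$, then $(m(t),m(t))$ is an orbit for $(\hat T,\hat c)$, with the same $\alpha_a,\alpha_c,\mu$ and $\mu_g$.*

*Suppose further that $m(t)$ is periodic, and that both variational equations at least halve some norm in $t_0$ steps, where $t_0$ is a multiple of the period. Then the doubled orbit is asymptotically stable. Moreover, $t_0$ iterations map every small ball about its initial point, in a suitable norm, into the interior of that ball.*

**Proof** We have $\hat T(h,h)=(Th,-Th)$ and $\hat T(h,-h)=(T^{\rm T}h,T^{\rm T}h)$. At $(m,m)$ the vectors $d,f,r$ therefore become $(d,-d),(f,-f),(r,-r)$. Equations (6) and (7) are unchanged by these signs, which proves the first part.

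Write a variation as $(\delta m+\delta m',\delta m-\delta m')$. The terms with $\delta\alpha$ and $\delta\mu$ are equal in the two halves, so they do not affect $\delta m'$. The part $\delta m'$ produces equal variations of $d$ and $r$ in the two halves, and opposite variations of $fr$. By the second identity for $\hat T$, it obeys the transposed equation.

When $\delta m'=0$, the part $\delta m$ obeys the direct equation. Since the directional derivative is Lipschitz, after $t_0$ steps the two parts have norms at most $\frac12|\delta m|+C|\delta m'|$ and $\frac12|\delta m'|$, for some $C>0$. The norm $|\delta m|+4C|\delta m'|$ thus shrinks by the factor $3/4$. The assertion follows from the first-order approximation. □

We now construct $(T,c)$. The idea is as follows. At an index with $d=0$, equation (7) reads
$$m^+=(1-\tfrac58\alpha)m+\frac{\alpha(\mu+r^2)}{2m}.$$
Such a coordinate decays geometrically while $r=0$ and $\mu$ is negligible. Once it has size $\epsilon^4$, a value $r\asymp\epsilon^2$ throws it back to size $1$. We arrange $p$ such *pulses* in a ring. Small *relay* coordinates detect which pulse is highest and deliver this value of $r$ to the next one. A large *bulk* of stationary coordinates keeps $\mu$ small.

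Fix $\tau,\eta\in(0,1)$. Put $\theta=\eta/8$ and $\beta_0=\max\{3/8,1-\tau\}$, and choose $\vartheta$ with $|2\beta_0-1|<\vartheta<\beta_0$. Let $p$ be a large integer and $\epsilon=\beta_0^{p/4}$. For the moment $\mu>0$ is a free parameter, sufficiently small in terms of $p$. Put
$$\alpha=\min\Big\{1,\frac{8\tau}{5-4\mu}\Big\},\qquad \beta=1-\tfrac58\alpha=\beta_0+O(\mu),\qquad y=\sqrt{4\mu/5}.$$
Unless stated otherwise, implied constants depend only on $\tau$ and $\eta$. The index $k$ is read modulo $p$. In an expression $\beta^k$ we take $0\le k<p$.

*The pulse profile.* Let $u_0=1$ and
$$u_{k+1}=\beta u_k+\frac{\alpha(\mu+K_k^2)}{2u_k},\tag{9}$$
with $K_k=0$ for $0\le k\le p-3$. Define $K_{-2}>0$ by
$$\alpha(\mu+K_{-2}^2)=2\beta u_{-2}^2,\tag{10}$$
and choose $K_{-1}>0$ so that $u_p=u_0$. Then
$$u_k\asymp\beta^k,\qquad K_{-2}\asymp\epsilon^4,\qquad K_{-1}\asymp\epsilon^2,\qquad \lambda:=K_{-2}/K_{-1}\asymp\epsilon^2.$$
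Condition (10) makes the step $k=-2$ erase first-order errors in $u$.

The sequence $u_{k+1}-\beta u_k$ differs from the indicator of $k=-1$ by $O(\epsilon^4)$ in the 1-norm. A Neumann series for cyclic convolution therefore gives linear forms
$$\xi_j(h)=h_{j-1}-\beta h_j+\sum_iw_ih_{j-i},\qquad \sum_i|w_i|=O(\epsilon^4),\tag{11}$$
with the following property. If $h_i=u_{t-i}$ for all $i$, then $\xi_j(h)$ equals $1$ when $t-j\equiv-1$, and equals $0$ otherwise.

*The relay profiles.* Let $a_{-1}=a$ and $a_k=0$ for $k\ne-1$. For each $l\in\{-1,0,1\}$ consider
$$v_{k+1}=v_k-a_kf_k+\frac{1-\beta}{v_k}\Big[\frac{4\mu}{5\epsilon^2}+(1-f_k^2)(U_k^2-v_k^2)\Big],\qquad f_k=\frac{a_k}{v_k},\quad U_k=\frac1{1-l\theta f_k}.\tag{12}$$
As $a,\mu\to0$, these maps converge in $C^1$ near $1$ to $v\mapsto\beta_0v+(1-\beta_0)/v$. The limit map fixes $1$ and has derivative $2\beta_0-1$ there.

We can thus fix a short closed interval $J$ centered at $1$, and then $a\in(0,\frac12)$, both independent of $p$, with two properties. All the maps (12) are $\vartheta$-contractions of $J$ into itself, and
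$$\frac{\min J-a}{\max J+a}>1-\tau.\tag{13}$$
Hence (12) has a unique $p$-periodic solution $v_k^l$ in $J$. It depends continuously on $\mu$, and $v_k^l=1+O(\beta^k)$.

*The weights.* The three numbers $(1-l\theta a)^{-1}$ are distinct, so the Vandermonde system
$$\sum_l\omega_l=0,\qquad \sum_l\frac{\omega_l}{1-l\theta a}=1,\qquad \sum_l\frac{\omega_l}{(1-l\theta a)^2}=0\tag{14}$$
has a solution. Define $\rho$ by
$$\rho\,\frac{\sqrt5}2\epsilon\sum_l\omega_lf_{-1}^lU_{-1}^l=K_{-1}.$$
The sum equals $a+O(\epsilon^4)$, so $\rho\asymp\epsilon$. The first and third conditions in (14) will be needed only for stability and for the starting point.

*The matrix.* There are $n=7p+N$ indices: pulses $P_j$ and relays $Q_{jl}^\pm$, for $j\in\mathbb Z_p$ and $l\in\{-1,0,1\}$, and bulk indices $B_1,\dots,B_N$. For $h\in R^n$ write
$$h_j=h(P_j),\qquad h(Q_{jl}^\pm)=h_{jl}^{\rm e}\pm h_{jl}^{\rm o},\qquad \bar h=\frac1N\sum_ih(B_i).$$
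Define $T$ by
$$\begin{aligned}
(Th)_j&=\rho\sum_l\omega_l\big(h_{jl}^{\rm o}+\lambda h_{j-1,l}^{\rm o}\big),&\qquad (Th)_{jl}^{\rm e}&=\epsilon a\,\xi_j(h),\\
(Th)_{jl}^{\rm o}&=l\theta h_{jl}^{\rm o}-\sqrt5\,\epsilon\,\bar h/y,&(Th)(B_i)&=0.
\end{aligned}\tag{15}$$
Let $c_{jl}^{\rm o}=\sqrt5\,\epsilon$, and let all other components of $c$ be zero. At time $t$ we say that the pulse and relays with subscript $j$ have *age* $k=t-j$. Put
$$m_j(t)=u_k,\qquad m_{jl}^{\rm e}(t)=\epsilon v_k^l,\qquad m_{jl}^{\rm o}(t)=0,\qquad m(t)(B_i)=y.\tag{16}$$

**Lemma 3.3** *For every sufficiently large $p$, and then every sufficiently large $N$, there is a value $\mu=O(1/N)$ for which (16) is a periodic orbit of Algorithm 1 for $(T,c)$. On this orbit $g$ is constant, $\alpha_c=\alpha$, and*
$$\|T\|\le\theta+O(\epsilon\sqrt p),\qquad \alpha_a\asymp\epsilon^2,\qquad \sigma=1-O(\epsilon^2),$$
$$g\asymp Ny^2\asymp1,\qquad Ny^2\le\tfrac45g,\qquad \min_ix_is_i=\tfrac45\sigma\mu_g.$$

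**Proof** By (11) and (15), $d=Tm+c$ equals $\epsilon a$ at the relays of age $-1$ and vanishes elsewhere. Substitution shows that (5) is solved by
$$r_j=K_k,\qquad r_{jl}^{\rm e}=0,\qquad r_{jl}^{\rm o}=\tfrac{\sqrt5}2\epsilon U_k^l,\qquad r(B_i)=0.$$
With these values, (7) reduces to (9) at the pulses, to (12) at the relays, and to $\mu=5y^2/4$ in the bulk. It remains to check the rules for $\mu$ and $\alpha_c$.

We have $g=G+Ny^2$, where $G=\sum_ku_k^2+O(p\epsilon^2)\asymp1$. The maximum of $|r_i|/m_i$ is attained only at the pulse of age $-1$, where it is of order $\epsilon^{-2}$. So (6) gives $\alpha_a\asymp\epsilon^2$ and $1-O(\epsilon^2)\le\sigma\le1$.

The function $\sigma g-n\mu$ is continuous in $\mu$ and positive as $\mu\to0$. It is at most $G-N\mu/5$. For large $N$ it therefore has a zero $\mu=O(1/N)$, and at this zero (3) holds. It follows that $Ny^2=\frac45\sigma gN/n$, which gives the bounds on $g$ and $Ny^2$. The smallest products are those in the bulk, where $y^2=\frac45\sigma\mu_g$.

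In (15), the terms $l\theta h^{\rm o}$ define an operator of norm $\theta$. The bulk term has norm $O(\epsilon\sqrt p/(\sqrt Ny))$, and the remaining terms have norm $O(\epsilon)$. This bounds $\|T\|$.

Finally, the bulk does not move, and by (13) the ratio test is strictly satisfied at the relays. At a pulse,
$$x_i^+/x_i=s_i^+/s_i=\beta+\frac{\alpha(\mu+K_k^2)}{2u_k^2}.$$
This is smallest only for $k=0$, where it equals $1-\alpha(5-4\mu)/8$. If $\tau\ge5/8$, then $\alpha=1$ and this value exceeds $1-\tau$. If $\tau<5/8$, it equals $1-\tau$. In both cases $\alpha_c=\alpha$. □

To reach the orbit from the central path we will need a small change of $T$. Let
$$\ell^{\rm T}h=\frac{\bar h}y-\frac{\sum_jh_j}{\sum_ku_k},\qquad T_b=T+b\ell^{\rm T},$$
where $b$ vanishes at $B_2,\dots,B_N$. On the orbit, $\ell^{\rm T}m=\ell^{\rm T}(fr)=0$. For fixed $p$, the norm $\|\ell\|$ is bounded in $N$. Hence, for small $b$, (16) is also an orbit for $(T_b,c)$. We measure variations at time $t$ by
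$$|\delta m|=\max\big\{|\delta m_j|/u_{t-j},\ |\delta m_{jl}^{\rm e}|/\epsilon,\ |\delta m_{jl}^{\rm o}|/\epsilon,\ |\delta m(B_i)|/y\big\}.\tag{17}$$

**Lemma 3.4** *For every sufficiently large $p$ there is a multiple $t_0$ of $p$ with the following property. For all sufficiently large $N$ and all sufficiently small $\|b\|_\infty$, with thresholds depending only on $\tau,\eta,p$, both variational equations for $T_b$ along (16) at least halve the norm (17) in $t_0$ steps.*

The proof is given in the Appendix.

**Lemma 3.5** *Let $\tau>5/8$ and let $p$ be sufficiently large. One can choose $b$, with $\|b\|_\infty\to0$ as $N\to\infty$, so that for large $N$ the orbit (16) attracts a point of the central path of $(T_b,c)$.*

**Proof** In this proof $p$ is fixed, limits refer to $N\to\infty$, and implied constants may depend on $p$. Let $\mathcal J$ be the set of pulses and relays, and let $T_0$ be the corresponding principal block of $T$. Let $m^*,x^*,s^*$ be the restrictions to $\mathcal J$ of the orbit point at time $0$. Then $x^*=(I-T_0)m^*$.

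1) We first show that the entries of $r^*=\frac12(I-T_0)^{-1}c_{\mathcal J}$ stay away from zero. Put $F(w)=\sum_l\omega_l/(1-l\theta w)$. By (15),
$$r_{jl}^{*\rm o}=\frac{\sqrt5\,\epsilon}{2(1-l\theta)},\qquad r_j^*=\frac{\sqrt5}2\epsilon\rho(1+\lambda)F(1),\qquad r_{jl}^{*\rm e}=\epsilon a\,\xi_j(r^*).$$
Here $r^{*\rm e}$ is at most a constant multiple of $\epsilon^3$, uniformly in $p$, so the relay entries are nonzero.

Conditions (14) say that $F(0)=0$, $F(a)=1$ and $(wF)'(a)=0$. The function $(1-\theta^2w^2)F(w)$ is a polynomial of degree at most two, and these conditions force its zeros to be $0$ and $a(3-\theta^2a^2)/2<1$. So $F(1)\neq0$.

2) Put $\alpha^0=\sqrt y$. We define a point $(m^0,d^0)$ all of whose products $x_is_i$ equal $y^2$.

- On $\mathcal J$, let $m_i^0=\big(\alpha^0y^2r_i^{*2}/(2x_i^*)\big)^{1/3}\asymp y^{5/6}$ and $d_i^0=((m_i^0)^2-y^2)^{1/2}$. Then $m_i^0\to0$ and $f_i^0\to1$.
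- At $B_1$, let $m^0=y/\sqrt{1-\tau^2}$ and $d^0=\tau m^0$.
- At the other bulk indices, let $m^0=y$ and $d^0=0$.

Then $\ell^{\rm T}m^0\to1$. Put $b=(d^0-Tm^0-c)/\ell^{\rm T}m^0$. This vector tends to zero on $\mathcal J$, is $O(y)$ at $B_1$, and vanishes elsewhere. By construction, $m^0$ lies on the central path of $(T_b,c)$.

3) We compute the first iteration. By (5), $\|r\|=O(1)$. Hence $r(B_1)=O(y)$ and $r(B_i)=0$ for $i\ge2$, and therefore $r-r^*\to0$ on $\mathcal J$.

By (7), $\Delta m=f^0\Delta d+z$, where
$$z=\frac1{2m^0}\Big[\mu^0e+y^2\big((r/m^0)^2-\tfrac54e\big)\Big],\qquad 0\le\mu^0\le y^2.$$
On $\mathcal J$ we have $\alpha^0z=x^*+o(1)$, and in the bulk $\alpha^0z=O(\alpha^0y)$. It follows that $\|\alpha^0\Delta m\|=O(1)$. Consequently $\alpha^0\Delta m$ is $O(y)$ at $B_1$ and $o(y)$ in the rest of the bulk.

On $\mathcal J$ we now obtain $(I-T_0)\alpha^0\Delta m=x^*+o(1)$, that is,
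$$\alpha^0\Delta m=m^*+o(1),\qquad \alpha^0(\Delta x,\Delta s)=(x^*,s^*)+o(1).$$
Thus $\alpha^0\ell^{\rm T}\Delta m\to-1$. At $B_1$ this gives
$$\alpha^0\Delta d=-\tau m^0(1+o(1)),\qquad \alpha^0\Delta m=-\tau^2m^0(1+o(1)).$$
So $\Delta x>0$ and $\alpha^0\Delta s/s\to-\tau$ at $B_1$. This coordinate alone determines the step size, and $\alpha_c/\alpha^0\to1$.

In the scaling (17), the new iterate is within $o(1)$ of the orbit at every index except $B_1$. At $B_1$ we have $m/y\to\sqrt{1-\tau^2}$.

4) Restrict the iteration to points at which $B_2,\dots,B_N$ have equal coordinates. Since $\tau>5/8$, the step size is $1$ in a neighborhood of the orbit whose radius in (17) is independent of $N$. There the scaled iteration map is smooth, with first and second derivatives bounded uniformly in $N$. By Lemma 3.4, the orbit attracts a neighborhood whose radius is independent of $N$.

The index $B_1$ enters $\bar m/y$, $g$ and $g_a$ only with weight $O(1/N)$. As long as the other coordinates are within $o(1)$ of the orbit, $f$ and $r/m$ are $o(1)$ at $B_1$, and $w=m(B_1)/y$ obeys
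$$w^+=\frac38w+\frac5{8w}+o(1).$$
The limiting ratio $w^+/w$ exceeds $3/8$, so $B_1$ does not restrict the step. The limiting recursion converges to $1$ from every positive value. For any fixed number of iterations the other coordinates therefore remain within $o(1)$ of the orbit. After a number of iterations independent of $N$, the iterate lies in the attracted neighborhood. □

We can now prove the main result.

**Theorem 3.6** *Let $\tau\in(0,1)$, $\eta\in(0,1)$ and $\gamma\in(0,4/5)$. There are a symmetric positive definite matrix $M$ with $\|M-I\|\le\eta$ and a vector $q$ with the following properties.*

*1) Algorithm 1 has an asymptotically stable periodic orbit in $\mathcal N_\infty^-(\gamma)$, on which $x^{\rm T}s$ is a positive constant $g^*$.*

*2) If $\tau>5/8$, then $\alpha_c=1$ on the orbit, and the iterates from some point of the central path converge to the orbit.*

*3) For all data sufficiently close to $(M,q)$, there is a nonempty open subset of $\mathcal F^0$ from which Algorithm 1 produces iterates with $\liminf x^{\rm T}s\ge g^*/2$. If $\tau>5/8$, this set contains points of the central path.*

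**Proof** Take $p$ large and then $N$ large. Let $b$ be as in Lemma 3.5 if $\tau>5/8$, and let $b=0$ otherwise. By Lemma 3.3 we may assume that $\|T_b\|\le2\theta$ and $\frac45\sigma>\gamma$. Apply Lemma 3.2 to $(T_b,c)$. The resulting matrix $M$ is symmetric, and
$$\|M-I\|\le\frac{4\theta}{1-2\theta}\le\eta.$$
Lemmas 3.3 and 3.4 give 1). The doubling of a central point is central, so Lemma 3.5 gives 2).

For 3), take a closed ball as in Lemma 3.2, so small that the gap exceeds $g^*/2$ during $t_0$ iterations from it. The iteration depends continuously on $(M,q,x)$. For nearby data, $t_0$ iterations therefore still map the ball into its interior, with the same bound on the gap. The central point in 2) enters this interior after finitely many steps. That point also depends continuously on the data when $\mu_g$ is held fixed, so the same is true after perturbation. □

In particular, $M$ and $q$ can be taken rational in 3). We next return to the algorithms of [6, 7].

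**Corollary 3.7** *Consider Algorithm 1 of [7] with $\kappa=0$, $\gamma<1/3$ and step sizes at most $1$, and delete the factor $\alpha_a^2$ from its corrector system. This is the cut strategy applied to monotone LCPs with the corrector of [6]. For every sufficiently small tolerance, the orbit of Theorem 3.6 with $\tau>5/8$ is an asymptotically stable periodic orbit of this algorithm.*

**Proof** The algorithm takes the largest corrector step in $\mathcal N_\infty^-(\gamma)$. It has two safeguards. The first cuts $\alpha_a$ if it exceeds $1-(\gamma t/(1-\gamma))^{1/3}$, where $0\le t\le1/4$. The second acts if $\alpha_c$ is below a threshold smaller than $1$.

The first bound exceeds $1/2$, whereas $\alpha_a=O(\epsilon^2)$. On a segment joining two successive points of the orbit, the smallest product is constantly $y^2$. The gap is convex on the segment and has equal values at its ends. The whole segment therefore satisfies the neighborhood condition strictly, and $\alpha_c=1$. Neither safeguard acts near the orbit, and there the algorithm coincides with our Algorithm 1. □

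**Remark 3.1** The analysis in [7] imposes an additional upper bound on $\alpha_c$ in its inequality (14). That bound is not part of the algorithm displayed there, and we have not imposed it.

**Remark 3.2** The orbit also attracts nearby infeasible points under the usual infeasible version of the algorithm. The residual $s-Mx-q$ is multiplied by $1-\alpha_c$ in each step, so it can be treated like $\delta m'$ in the proof of Lemma 3.2.

## 4. Conclusion

A corrector step of size $\alpha$ changes the gap to
$$(1-\alpha+\alpha\sigma)g-\alpha(\Delta x^a)^{\rm T}\Delta s^a+\alpha^2\Delta x^{\rm T}\Delta s.$$
In LO the two inner products vanish. We have shown that on strictly convex quadratic programs the last one can cancel all progress, forever and in a stable way. This happens for every step fraction, in spite of good conditioning and of iterates in a wide neighborhood of the central path. Hence the corrector of [6] cannot be carried over to LCPs without some further change, such as the one made in [7].

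Two questions remain open. One is the least dimension in which an attracting cycle exists. The other is whether the factor $\alpha_a^2$ alone, with the plain ratio test and no neighborhood, guarantees convergence for monotone LCPs.

## 5. Appendix

**Proof of Lemma 3.4** Consider a solution of either variational equation and a time $t\ge10p$. Let $\Lambda$ be the largest value of (17) on $[t-10p,t]$. We show that
$$|\delta m(t)|=o(1)\Lambda\qquad(p\to\infty),\tag{18}$$
uniformly for large $N$ and small $b$. For fixed $p$, one iteration multiplies (17) by at most a constant independent of $N$. So (18) implies exponential decay, uniformly in $N$, and hence the lemma.

Each numbered step below looks back at most $p+2$ iterations beyond the previous steps, so all times used lie in the window. For fixed $p$, the terms containing $b$ are negligible when $b$ is small. The terms containing $\mu$ or $\delta\mu$ in the pulse and relay equations are negligible when $N$ is large. We omit both kinds.

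For the pulse and relays of age $k$, and for the bulk, put
$$A_k=\delta m_j/u_k,\qquad E_k^l=\delta m_{jl}^{\rm e}/\epsilon,\qquad D_k^l=\delta m_{jl}^{\rm o}/\epsilon,\qquad Y_i=\delta m(B_i)/y.$$
A superscript $+$ refers to the next time. We often suppress $l$, and bounds then refer to the maximum over $l$. We write $|A|=\max_k|A_k|$.

**Local equations.** At an index with $f=0$, differentiation of (7) gives
$$\delta m^+=\Big(\beta-\frac{\alpha(\mu+r^2)}{2m^2}\Big)\delta m+\frac{\alpha r}m\delta r+\frac{d^+}m\delta d+\frac{\alpha}{2m}\delta\mu+\frac{m^+-m}\alpha\delta\alpha.\tag{19}$$
In the bulk this becomes
$$Y_i^+=(2\beta-1)Y_i+(1-\beta)\delta\mu/\mu,\qquad \delta(fr)(B_i)=0.\tag{20}$$

At a pulse, $\delta(fr)_j=(K_k/u_k)\delta d_j$. This vanishes unless $k\in\{-1,-2\}$. We denote its value at age $-1$ by $Z$.

By (9) and (19), the coefficient of $A_k$ in $A_{k+1}^+$ has modulus at most $1$. By (10), it is zero for $k=-2$. The coefficient of $\delta\alpha$ is $O(1)$. The variation $\delta r_j$ enters only for $k\in\{-1,-2\}$, as a term $O(|\delta r_j|/K_k)$. Tracing each pulse back to age $-2$, we obtain the following statement.

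(P) *If $\delta\alpha=O(\epsilon^2\Lambda)$, and $\delta r_j=O(\epsilon^2K_k\Lambda)$ at ages $-1$ and $-2$, during $p$ successive iterations, then afterwards $|A|=O(p\epsilon^2\Lambda)$.*

The two members of a relay pair have equal $m$ and $d$, and opposite $r$. Therefore
$$\delta(fr)^{\rm o}=\frac{r^{\rm o}}m(\delta d^{\rm e}-f\delta m^{\rm e})+f\delta r^{\rm o},\qquad \delta(fr)^{\rm e}=\frac{r^{\rm o}}m(\delta d^{\rm o}-f\delta m^{\rm o})+f\delta r^{\rm e}.\tag{21}$$
For $k\ne-1$, equation (19) gives, with $|\vartheta_k|\le\vartheta$,
$$\begin{aligned}
E_{k+1}^+&=\vartheta_kE_k+\frac{\sqrt5\,\alpha}{2v_k}\frac{\delta r^{\rm o}}\epsilon+\frac{a_{k+1}}{v_k}\frac{\delta d^{\rm e}}\epsilon+O(\beta^k|\delta\alpha|),\\
D_{k+1}^+&=\vartheta_kD_k+\frac{\sqrt5\,\alpha}{2v_k}\frac{\delta r^{\rm e}}\epsilon+\frac{a_{k+1}}{v_k}\frac{\delta d^{\rm o}}\epsilon.
\end{aligned}\tag{22}$$
For $k=-1$, differentiation of (7) gives
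$$\begin{aligned}
E_0^+&=f\,\delta d^{{\rm e}+}/\epsilon+O\big(|E_{-1}|+(|\delta r^{\rm o}|+|\delta d^{\rm e}|)/\epsilon+|\delta\alpha|\big),\\
D_0^+&=f\,\delta d^{{\rm o}+}/\epsilon+O\big(|D_{-1}|+(|\delta r^{\rm e}|+|\delta d^{\rm o}|)/\epsilon\big).
\end{aligned}\tag{23}$$

**The direct equation.**

1) By (15), $\delta d_j=O(\epsilon^2\Lambda)$ at every pulse. Hence $\delta(fr)_j=O(\epsilon^2\Lambda)$ at age $-2$, and
$$Z=O\Big(\Big|\sum_l\omega_lD_{-1}^l\Big|+\epsilon^2\Lambda\Big).\tag{24}$$

If $\tau\ge5/8$, then $\delta\alpha=0$. Otherwise the step size is determined near the orbit by the pulse of age $0$, through
$$\min\Big\{\frac{m^+-d^+}{m-d},\frac{m^++d^+}{m+d}\Big\}=1-\tau.$$
There $m=1$, and by (19) the variation of $m^+/m$ is $-\frac58\delta\alpha$, up to negligible terms. So in both cases $\delta\alpha=O(\epsilon^2\Lambda)$.

2) We have $\delta d^{\rm e}=\epsilon a\,\xi_j(\delta m)$, which is $O(\epsilon\beta^k\Lambda)$ for $k\ne-1$. Also $\delta r^{\rm o}=l\theta\,\delta(fr)^{\rm o}$, so (21) gives
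$$\delta(fr)^{\rm o}=\frac{\sqrt5}2\,\epsilon\,\frac{U_k^2}{v_k}\big(a\,\xi_j(\delta m)-f_kE_k\big).\tag{25}$$
By (22), $|E_{k+1}^+|\le\vartheta|E_k|+O(\beta^k\Lambda)$ for $k\neq-1$. Since $\vartheta<\beta$, it follows that $E_k=O(\beta^k\Lambda)$. In particular, $E_{-1}=O(\epsilon^4\Lambda)$.

At age $-1$ we also have $v_{-1}^l=1+O(\epsilon^4)$. The last condition in (14) therefore cancels the leading term of (25), and
$$\sum_l\omega_l\,\delta(fr)_{jl}^{\rm o}=O(\epsilon^5\Lambda).$$
The same sum is $O(\epsilon^5\Lambda)$ at age $-2$ and $O(\epsilon\Lambda)$ at age $0$. By (15), $\delta r_j=O(\epsilon^4\Lambda)$ at age $-1$ and $\delta r_j=O(\epsilon^6\Lambda)$ at age $-2$.

3) Statement (P) now gives $|A|=O(p\epsilon^2\Lambda)$.

4) Consequently $\xi_j(\delta m)=O(p\epsilon^2\Lambda)$ for all $j$. Equations (23), (25) and (22) give $E_k=O(p\epsilon^2\Lambda)$ for all $k$.

5) The maximum defining $\alpha_a$ is attained only at the pulse of age $-1$. By step 2), $\delta\alpha_a=O(\epsilon^2\Lambda)$. At the relays $\delta r=O(\epsilon\Lambda)$, so (6) gives $\delta\sigma=O(\epsilon^2\Lambda)$. Hence
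$$\delta\mu/\mu=\delta g/g+O(\epsilon^2\Lambda)=2(Ny^2/g)\bar Y+O(p\epsilon^2\Lambda).$$
By (20), up to an error $O(p\epsilon^2\Lambda)$, the mean $\bar Y$ is multiplied in each step by
$$1-2(1-\beta)(1-Ny^2/g)\in\big[-\tfrac14,\ 1-\tfrac25(1-\beta)\big].$$
The differences $Y_i-\bar Y$ are multiplied by $2\beta-1$. After $p$ steps, all $Y_i$ are $o(1)\Lambda$.

6) We have $\delta d^{\rm o}/\epsilon=l\theta D_k-\sqrt5\,\bar Y$. By (11), up to an error $O(\epsilon^2\Lambda)$, the quantity $\delta r^{\rm e}/\epsilon$ equals $aZ$ at age $-2$, equals $-\beta aZ$ at age $-1$, and vanishes at the other ages. Thus (22) gives $D_{-2}=O(\epsilon^2\Lambda)$, and then
$$D_{-1}^{l+}=\tfrac{\sqrt5}2\alpha aZ+o(1)\Lambda.$$
The leading term does not depend on $l$. The first condition in (14), together with (24), therefore gives $Z=o(1)\Lambda$ from the next time on. Hence $D_{-1}=o(1)\Lambda$.

In (23), $D_0^+$ occurs on the right with coefficient $fl\theta$, whose modulus is less than $1/8$. So $D_0=o(1)\Lambda$, and (22) gives the same bound at all ages. This proves (18) for the direct equation.

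**The transposed equation.** Here $\delta\alpha=\delta\mu=0$, so (20) gives $Y_i=o(1)\Lambda$. Transposing (15), we find
$$(T^{\rm T}h)_{jl}^{\rm e}=0,\qquad (T^{\rm T}h)_{jl}^{\rm o}=\tfrac12\rho\omega_l(h_j+\lambda h_{j+1})+l\theta h_{jl}^{\rm o},$$
$$(T^{\rm T}h)_j=2\epsilon a\sum_l\big(h_{j+1,l}^{\rm e}-\beta h_{jl}^{\rm e}\big)+O(\epsilon^5\max|h^{\rm e}|).$$
In particular, $\delta d^{\rm e}=\delta r^{\rm e}=0$. Note that the subscript $j+1$ has age $k-1$.

7) We have
$$\delta d^{\rm o}/\epsilon=l\theta D_k+O\big((u_k+\lambda u_{k-1})|A|\big).$$
By (22), $D_k=O(\beta^k\Lambda)$. By (21), $\delta(fr)^{\rm e}$ is $O(\epsilon^5\Lambda)$ at ages $-1,-2,-3$, and $O(\epsilon\Lambda)$ at all ages. Hence $\delta r_j=O(\epsilon^6\Lambda)$ at ages $-1$ and $-2$.

8) Statement (P) gives $|A|=O(p\epsilon^2\Lambda)$.

9) Equations (23) and (22) then give $D_k=O(p\epsilon^2\Lambda)$ for all $k$.

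10) At a pulse,
$$\delta d_j=O\big(\epsilon^2(|E_k|+|E_{k-1}|)+\epsilon^6\Lambda\big).$$
Hence $\delta(fr)_j=O(\epsilon^2\Lambda)$ at age $-2$, and
$$Z=O(|E_{-1}|+|E_{-2}|+\epsilon^4\Lambda).$$
At a relay of age $k\ne-1$ we have $\delta(fr)^{\rm o}=0$ by (21). At such a relay $Z$ can enter $\delta r^{\rm o}$ only with the factor $\lambda$, so $\delta r^{\rm o}/\epsilon=O(\epsilon^2\Lambda)$.

By (22), $E_{-2}$ and $E_{-1}$ are $O(\epsilon^2\Lambda)$, and hence so is $Z$. At age $-1$, (21) now gives $\delta r^{\rm o}/\epsilon=O(\epsilon^2\Lambda)$, so $E_0=O(\epsilon^2\Lambda)$ by (23).

11) A last application of (22) gives $E_k=O(\epsilon^2\Lambda)$ for all $k$. This proves (18) for the transposed equation and completes the proof. □
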